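\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ybar}{\bar{Y}}
\newcommand{\Yhat}{\hat{\bar{Y}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimax calibration in finely stratified dual frame surveys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When two frames are stratified by different variables, calibration on both sets of stratum sizes removes both between-strata components of the variance, provided that the strata are few. We determine how much of this gain is left when the number of strata is proportional to the sample size $n$. We consider an overlap domain that each frame divides into $H$ strata, the two stratifications crossing in cells of equal size, and we let $H\to\infty$. The two between-strata variances are at most $1$ and the residual variance is at most $\sigma^2$, so that the usual theory suggests a mean squared error of $\sigma^2/n$ for the mean. With one unit per stratum in both frames, we obtain the exact limit of $n$ times the minimax risk over all estimators, for every fixed $\sigma>0$. As $\sigma\to0$ this limit is asymptotic to $c_*\sigma^{4/3}$, where $c_*\in(0.96,1)$ is given by a differential equation. For $\sigma=0$ the minimax risk is asymptotic to $(\log n)/(2n^2)$. Ridge calibration attains both values, whereas nonnegative weights that do not depend on the study variable cannot go below $0.089/n$. The exponent $4/3$ is peculiar to this design: a second unit per stratum in just one frame brings the limiting risk within a factor $11/3$ of $\sigma^2/n$.
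\end{abstract}

\noindent {\bf Keywords}: Fine stratification, Minimax risk, Negative weights, Random mapping, Ridge calibration.

\section{Introduction}\label{sec:intro}

Two frames that list the same units rarely carry the same information about them. One may be stratified by location, say, and the other by size. Each sample is then balanced on the variable of its own frame but not on that of the other, and one would like the combined estimator to profit from both stratifications. Calibration \citep{DS92} is the natural way to try. \citet{RART} develop it for dual frame surveys, with control totals that may refer to either frame, and prove that the asymptotic variance involves only the residuals from the regression on the auxiliary variables. When the controls are the stratum sizes of the two frames, both sets of stratum effects therefore drop out.

That theorem keeps the number of controls fixed, while many surveys stratify down to one or two sampled units per stratum. \citet{RART} warn that small domain samples may cause bias, and they report that negative weights occur. It is not clear whether such difficulties belong to calibration, and could be cured by a better estimator, or whether they belong to the data.

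In this paper we answer the question for two stratifications that have equally many strata and cross in cells of equal size. Suppose that the between-strata variances are at most $1$ and the residual variance is at most $\sigma^2$, and let the number of strata grow. With one unit per stratum in each frame, there are three findings.
\begin{itemize}
\item[$(i)$] No estimator, linear or not, attains the residual variance $\sigma^2/n$. The unavoidable inflation factor converges, and its limit grows like $\sigma^{-2/3}$ as $\sigma\to0$. We identify the limit and the leading constant.
\item[$(ii)$] A large gain is still available. If $\sigma=0$, Hartley's estimator has worst-case variance $1/n$, while a ridge version of calibration reaches the optimal value $(\log n)/(2n^2)$.
\item[$(iii)$] Among weights that do not depend on the study variable, this gain requires negative ones.
\end{itemize}
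The inflation factor is bounded as soon as either frame has two units per stratum, and nonnegative weights achieve a bounded factor when both have two. The reason is that the sampled units link the strata into a graph. With one unit per stratum this is the graph of a random mapping, which is made of critical random trees, and any additional unit per stratum makes it supercritical.

Section~\ref{sec:setting} fixes the notation and discusses earlier work. Section~\ref{sec:ridge} gives the minimax risk and an estimator that attains it. Section~\ref{sec:pos} deals with nonnegative weights, and Section~\ref{sec:concl} with what remains open. All proofs are in the Appendix.

\section{Estimation from two stratified frames}\label{sec:setting}

Frames $A$ and $B$ divide the population into the domains $a$, $b$ and $ab$ of units listed only in $A$, only in $B$, and in both. We assume that $a$ and $b$ are empty or are sampled in strata of their own, and we study the mean $\Ybar$ of a variable $y$ over $ab$, where the two samples have to be combined. Our lower bounds, multiplied by $N_{ab}^2$, also hold for the population total, as one sees by taking $y=0$ outside $ab$.

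Frame $A$ divides $ab$ into $H$ strata, called \emph{rows}, and frame $B$ divides it into $H$ strata, called \emph{columns}. Every row meets every column in a \emph{cell} of $M\ge1$ units, where $M$ may depend on $H$. Independent simple random samples without replacement are drawn, of size $m_A\ge1$ from each row and $m_B\ge1$ from each column. We put $m=m_A+m_B$ and $n=mH$. The label, row, column and $y$ value of each sampled unit are observed. Limits are taken as $H\to\infty$ with $m_A$ and $m_B$ fixed.

For unit $k$ in row $i$ and column $j$, write
\[
y_k=\Ybar+g_i+h_j+e_k,
\]
where $\Ybar+g_i$ and $\Ybar+h_j$ are the row and column means. This is an identity, not a model, and the $e_k$ are the census residuals from the regression on the stratum indicators. Let
\[
S_A^2=\frac1H\sum_i g_i^2,\qquad S_B^2=\frac1H\sum_j h_j^2,\qquad S_e^2=\frac1{N_{ab}}\sum_k e_k^2 .
\]
Denote by $\F_\sigma$ the class of populations with $S_A^2\le1$, $S_B^2\le1$ and $S_e^2\le\sigma^2$. The minimax risk is
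\[
R_H(\sigma)=\inf_{\hat\theta}\ \sup_{y\in\F_\sigma}\E(\hat\theta-\Ybar)^2 .
\]
The expectation is under the design. The infimum is over all estimators, including biased and nonlinear ones, and the row and column of every population unit may be treated as known.

For $m_A=m_B=1$, the estimator of \citet{Hartley} with equal weight on the two frames has variance $\{(S_A^2+S_B^2)/2+S_e^2\}/n$. Its maximum risk is thus $(1+\sigma^2)/n$. Raking or calibrating several stratified samples to all their stratum sizes was proposed and studied by \citet{Bankier}, \citet{Skinner}, \citet{SHH} and \citet{KAH}. If $H$ is fixed, the stratum samples are large and the sampling fractions are small, the single-frame calibration estimator of \citet{RART} has asymptotic variance $S_e^2/n$. We take $\sigma^2/n$ as the benchmark.

Later theory includes limit theorems for calibrated estimators from overlapping sources \citep{Saegusa} and efficiency bounds for integrating a probability and a non-probability sample \citep{MK}. For independent observations with known marginal laws, the efficiency bound is again the residual variance \citep{BRW}; see \citet{AB} and \citet{LMPH} for the analysis of raking. These results concern many observations per category, or a function that stays fixed as the sample grows. Closer to our regime, \citet{JW} relate the precision of two-way fixed effects to the Laplacian of the observed graph, and \citet{HR} study ridge estimates of such effects on sparse graphs. We know of no earlier evaluation of the minimax risk with a bounded number of units per stratum in two crossed stratifications.

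\section{Calibration estimation: the minimax risk}\label{sec:ridge}

Let $G$ be the bipartite graph whose vertices are the $2H$ strata and whose edge set $E$ consists of the cells that contain a sampled unit. Let $X$ be its $2H\times|E|$ incidence matrix, with entries $0$ and $1$. Given weights $\omega\in\mathbb{R}^E$, define
\[
\Yhat(\omega)=\frac1H\sum_{c\in E}\omega_c\,\bar y_c ,
\]
where $\bar y_c$ is the mean of the distinct sampled units in cell $c$. On this scale the basic single-frame weights, pooled within cells, are $\omega^0_c=(\text{number of draws in }c)/m$. The calibration equations for all stratum sizes read $X\omega=\one$.

These equations may have no solution, so we relax them as in ridge calibration \citep{BC,GT}, keeping only the constraint on the overall size. For $t\ge0$ let
\begin{equation}\label{eq:V}
V_H(t)=\min\Big\{\|\one-X\omega\|^2+t\|\omega\|^2:\ \sum_{c}\omega_c=H\Big\},
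\end{equation}
and let $\omega^{(t)}$ be the minimizer, taken of least norm if $t=0$. These weights do not depend on the observed $y$ values. The first theorem reduces the minimax problem to the study of $V_H$. Its proof combines symmetry with a normal prior, in the tradition of \citet{Pinsker} and \citet{BL}.

\begin{theorem}\label{th:red}
Fix $m_A$, $m_B$ and $\sigma\ge0$, and put $t=\sigma^2$. Then
\[
(1-o(1))\frac{\E V_H(t)}{H^2}-O(H^{-3})\ \le\ R_H(\sigma)\ \le\ \sup_{y\in\F_\sigma}\E\{\Yhat(\omega^{(t)})-\Ybar\}^2\ \le\ \frac{\E V_H(t)}{(H-1)^2}.
\]
\end{theorem}

In particular, the upper bounds in the rest of this section are all achieved by $\Yhat(\omega^{(\sigma^2)})$.

\subsection{One unit per stratum, $\sigma>0$}

Let $T$ be a Galton--Watson tree with Poisson$(1)$ offspring, which is finite almost surely. For $t>0$ define, starting from the leaves,
\begin{equation}\label{eq:rec}
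\alpha_v=1+\sum_{u\text{ child of }v}\frac{\alpha_u}{1+t\alpha_u},\qquad
\beta_v=1-\sum_{u\text{ child of }v}\frac{\beta_u}{1+t\alpha_u}.
\end{equation}
With $(\alpha,\beta)$ the values at the root, put $\kappa(t)=\E\{t\beta^2/(1+t\alpha)\}$.

\begin{theorem}\label{th:main}
Let $m_A=m_B=1$.
\begin{itemize}
\item[(i)] For every fixed $\sigma>0$,
\[
\lim_{H\to\infty}nR_H(\sigma)=\rho(\sigma):=\frac{4\kappa(\sigma^2)}{1-\kappa(\sigma^2)} .
\]
\item[(ii)] There is exactly one function $\Psi$ on $(0,\infty)$ such that
\begin{equation}\label{eq:ode}
u\Psi''(u)=\tfrac12\Psi(u)^2-u,\qquad 0\le\Psi(u)\le\sqrt{2u}.
\end{equation}
The constant $c_*=\frac23\Psi'(0+)$ satisfies $0.96<c_*<1$, and
\[
\rho(\sigma)\sim c_*\,\sigma^{4/3}\qquad\text{as }\sigma\to0 .
\]
\end{itemize}
\end{theorem}

So the ratio of the best possible risk to the benchmark is unbounded, and it blows up precisely when the two stratifications together explain almost all of the variance.

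The following heuristic, which is not used in the proof, explains the exponent. Cut $G$ into connected pieces of diameter $L$. In a critical tree each piece has about $L^2$ vertices, so there are about $H/L^2$ pieces. The numbers of rows and columns in a piece differ by about $L$, and this forces a squared calibration error of order $1$ in that piece. Meeting the remaining constraints requires weights of mean square about $L$. Hence $V_H/H$ is of order $L^{-2}+\sigma^2L$, whose minimum is of order $\sigma^{4/3}$. The same scaling gives critical trees their spectral dimension $4/3$ \citep{Kesten,CH}.

\subsection{One unit per stratum, $\sigma=0$}

When $y$ is exactly a row effect plus a column effect, a calibrated estimator would make no error. However, calibrated weights rarely exist, and some error cannot be avoided.

\begin{theorem}\label{th:zero}
Let $m_A=m_B=1$. The probability that $X\omega=\one$ has a real solution tends to zero, and
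\[
R_H(0)\sim\frac{\log n}{2n^2}.
\]
\end{theorem}

\subsection{More than one unit per stratum in at least one frame}

\begin{theorem}\label{th:two}
Let $m_Am_B>1$ and
\[
C_{AB}=1+\frac{m_A^2+m_B^2+m_A+m_B}{(m_A+m_B)(m_Am_B-1)} .
\]
For every fixed $\sigma>0$,
\[
\sigma^2<\liminf_{H\to\infty}nR_H(\sigma)\le\limsup_{H\to\infty}nR_H(\sigma)\le C_{AB}\,\sigma^2 .
\]
\end{theorem}

The benchmark is still out of reach, but only by a bounded factor. We have $C_{AB}=11/3$ for $(m_A,m_B)=(2,1)$, and $C_{AB}=m_A/(m_A-1)$ for $m_A=m_B$. We do not claim that these constants are the best possible.

\section{Calibration estimation: nonnegative weights}\label{sec:pos}

The raking and Kullback--Leibler distances are often preferred because they give positive weights. Let $R_H^+(\sigma)$ be the minimax risk over estimators $\sum_k w_ky_k$, where the sum is over the sample and the $w_k\ge0$ may depend on the sampled labels but not on $y$. This class contains Hartley's estimator with a fixed mixing weight, raking stopped after any number of steps, and positive calibration on collapsed strata.

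\begin{theorem}\label{th:pos}
Fix $\sigma\ge0$.
\begin{itemize}
\item[(i)] If $m_A=m_B=1$ and $\Lambda$ is Poisson with mean $1/e$, then
\[
\liminf_{H\to\infty}nR_H^+(\sigma)\ge4\,\E\frac{(\Lambda-1)_+^2}{\Lambda+1}>0.089 .
\]
\item[(ii)] If $m_A=m_B=2$, then $\limsup_{H\to\infty}nR_H^+(\sigma)\le4\sigma^2$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{th:zero}, part (i) shows that at $\sigma=0$ forbidding negative weights multiplies the risk by a factor of order $n/\log n$. Part (ii) rests on the following theorem of \citet{Walkup}. If every vertex of a bipartite graph with $H$ vertices on each side independently chooses a uniform pair of distinct neighbours, then the resulting undirected graph has a perfect matching with probability tending to one. Walkup also showed that one choice per vertex is not enough, and part (i) is a statistical counterpart of that fact.

\section{Conclusions}\label{sec:concl}

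For two evenly crossed fine stratifications, the variance formula of dual frame calibration cannot be recovered uniformly by any estimator. A ridge penalty on the constraints is asymptotically the best remedy. With one unit per stratum in both frames the loss is unbounded and has been computed exactly. One more unit per stratum in one frame makes it bounded, and two units in both frames do so with nonnegative weights. This gives a reason to select two units per stratum that is separate from the usual one of variance estimation.

Since evenly crossed strata are a special case, the lower bounds limit any general theorem on dual frame estimation. The upper bounds, on the other hand, use the symmetry of the design. We have not treated cells of unequal size, strata that mix units from inside and outside the overlap, or the joint limit in which $\sigma$ decreases with $H$. With three or more frames and one unit per stratum there are again as many draws as constraints, but the trees are no longer critical, and we do not know the exponent.

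\appendix
\numberwithin{equation}{section}
\section{Proofs}

Throughout, $r=\one-X\omega$, and $r_A$ and $r_B$ are its row and column parts. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

\subsection*{Preliminaries}

Draw an arc $u\to v$ if a unit drawn from stratum $u$ lies in stratum $v$ of the other frame. Let $D_v$ be the number of draws from the other frame that fall in $v$. A given arc has probability at most $m/H$, and arcs leaving different strata are independent. We use three standard facts.
\begin{itemize}
\item[(F1)] The number of directed walks of a fixed length ending at $v$ has all moments bounded uniformly in $H$. Indeed, a union of such walks with $p$ vertices other than $v$ has at most $H^p$ labellings, each present with probability at most $(m/H)^p$.
\item[(F2)] Explore the arcs backwards, to a fixed depth, from two given strata. By the Poisson limit for binomials, the results converge in law to independent Galton--Watson trees in which rows have Poisson$(m_B)$ children and columns have Poisson$(m_A)$ children. By Chebyshev's inequality, the proportion of strata with a given backward neighbourhood converges in probability \citep[compare][]{Aldous}.
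\item[(F3)] The probability that a given stratum contains a cell drawn more than once is $O(1/H)$.
\end{itemize}

The basic weights satisfy $0\le\omega^0_c\le1$, $\sum_c\omega^0_c=H$ and $\one^TX\omega^0=2H$. Together with (F1), this gives
\begin{equation}\label{eq:crude}
V_H(t)\le\|X\omega^0\|^2+tH\le(2+t)H^2,\qquad \E\|X\omega^0\|^4=O(H^2).
\end{equation}

Let $K_H(t)$ be the minimum in \eqref{eq:V} without the constraint. Let $Q$ be the minimum of $\|X\omega\|^2+t\|\omega\|^2$ subject to $\sum_c\omega_c=H$. Among weights with sum $xH$, the least value of the objective in \eqref{eq:V} is $2H-4xH+x^2Q$. Hence $V_H=Q-2H$ and $K_H=2H-4H^2/Q$, that is,
\begin{equation}\label{eq:VK}
V_H(t)=\frac{K_H(t)}{1-K_H(t)/(2H)} .
\end{equation}

\begin{lemma}\label{lem:sym}
Let $\omega$ depend only on the numbers of draws in the cells, commute with relabellings of the rows and of the columns, and satisfy $\sum_c\omega_c=H$. Then for every $y\in\F_\sigma$,
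\[
\E\{\Yhat(\omega)-\Ybar\}^2\le\frac{\E\|r\|^2+\sigma^2\E\|\omega\|^2}{(H-1)^2}.
\]
\end{lemma}

\begin{proof}
Write $S_e^2=S_W^2+S_I^2$, the sum of the within-cell and interaction variances. Extend $\omega$ by zero to all $H^2$ cells. Given the numbers of draws of each frame in each cell, the $\bar y_c$ are independent and unbiased for the cell means, with variances at most the cell variances. Since $\E\omega_c^2=\E\|\omega\|^2/H^2$ for every $c$, sampling within cells contributes at most $S_W^2\E\|\omega\|^2/H^2$ to the risk.

The rest of the risk is $\E\langle W,Y\rangle^2$, where $Y$ is the $H\times H$ table of cell means and $W_c=\omega_c/H-1/H^2$. The space of tables is the orthogonal sum of constants, row effects, column effects and interactions. Let $\Pi_0,\dots,\Pi_3$ be the projections, of ranks $1$, $H-1$, $H-1$ and $(H-1)^2$. These four spaces are inequivalent irreducible representations of the group of row and column permutations, and the symmetric operator $\E(W\otimes W)$ commutes with this group. By Schur's lemma,
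\[
\E\langle W,Y\rangle^2=\sum_{p=0}^3\frac{\|\Pi_pY\|^2\,\E\|\Pi_pW\|^2}{\operatorname{rank}\Pi_p}.
\]
Here $\Pi_0W=0$. For $p=1,2,3$ the values of $\|\Pi_pY\|^2$ are $H^2S_A^2$, $H^2S_B^2$ and $H^2S_I^2$. Also $\|\Pi_1W\|^2=\|r_A\|^2/H^3$, $\|\Pi_2W\|^2=\|r_B\|^2/H^3$ and $\|\Pi_3W\|^2\le\|\omega\|^2/H^2$. Adding the contributions proves the lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{th:red}}

The upper bound is Lemma~\ref{lem:sym} applied to $\omega^{(t)}$.

For the lower bound, put $s=1-H^{-1/4}$ and give all units of cell $(i,j)$ the value $y_0+g_i'+h_j'+e_{ij}'$. The terms are independent centred normal variables with variances $s\lambda$, $s$, $s$ and $st$. Then $S_A^2$ and $S_B^2$ are distributed as $s(1+t/H)\chi^2_{H-1}/H$, and $S_e^2$ as $st\chi^2_{(H-1)^2}/H^2$. By the chi-squared tail bound, $\Pr(y\notin\F_\sigma)\le Ce^{-c_0\sqrt H}$, uniformly in $\lambda$.

The sample is independent of $y$. Given the data, $\Ybar$ is therefore normal, and its variance is the least mean squared error of a linear predictor:
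\[
v_\lambda=\frac{s}{H^2}\min_\omega\Big\{\lambda\Big(\sum_c\omega_c-H\Big)^2+\|r\|^2+t\Big(\|\omega\|^2-\frac2H\sum_c\omega_c+1\Big)\Big\}.
\]
As $\lambda\to\infty$, $v_\lambda$ increases to $s\{V_H(t)-t\}/H^2$, which is at most $2+t$ by \eqref{eq:crude}.

For a normal posterior, the expected value of the loss $\min\{(\hat\theta-\Ybar)^2,H\}$ is smallest at the posterior mean. With $\zeta$ an independent standard normal variable, every estimator thus satisfies
\[
\sup_{y\in\F_\sigma}\E(\hat\theta-\Ybar)^2+H\Pr(y\notin\F_\sigma)\ \ge\ \E\min\{v_\lambda\zeta^2,H\}\ \ge\ \E v_\lambda\cdot\E\Big[\zeta^2;\ \zeta^2\le\frac{H}{2+t}\Big].
\]
Let $\lambda\to\infty$. The last factor tends to one with $H$. Finally, $\|\omega\|^2\ge H^2/|E|\ge H/m$ whenever $\sum_c\omega_c=H$, so $t\le(m/H)V_H(t)$. The lower bound follows. \qed

\subsection*{Proof of Theorem \ref{th:main}(i)}

Each stratum $v$ now has a single outgoing arc $v\to\varphi(v)$, and $\varphi$ is a uniform bipartite mapping. Every component of $G$ consists of a cycle of $\varphi$ with trees attached; a cycle of length two is a single edge of $G$. Call $u$ a child of $v$ if $\varphi(u)=v$ and $u$ is not on a cycle. Define $\alpha_v$ and $\beta_v$ by \eqref{eq:rec}, and put
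\[
q_v=\frac1{1+t\alpha_v},\qquad \hat\alpha_v=q_v\alpha_v,\qquad\hat\beta_v=q_v\beta_v,\qquad F_v=tq_v\beta_v^2 .
\]
We minimize $\|r\|^2+t\|\omega\|^2$ from the leaves inwards, by means of the identities
\begin{gather*}
\min_{(x_u)}\Big\{\Big(1-x-\sum_ux_u\Big)^2+\sum_u\frac{(x_u-\hat\beta_u)^2}{\hat\alpha_u}\Big\}=\frac{(x-\beta_v)^2}{\alpha_v},\\
\frac{(x-\beta_v)^2}{\alpha_v}+tx^2=\frac{(x-\hat\beta_v)^2}{\hat\alpha_v}+F_v .
\end{gather*}
Here $u$ runs over the children of $v$, $x_u$ is the weight of the edge from $u$ to $v$, and $x$ is the total weight of the other edges at $v$. Each vertex off the cycles leaves behind the constant $F_v$. What remains is a nonnegative function of the weights on the cycles. Evaluating it at zero gives
\begin{equation}\label{eq:elim}
0\le K_H(t)-\sum_{v\text{ not on a cycle}}F_v\le\sum_{v\text{ on a cycle}}\frac{\beta_v^2}{\alpha_v}.
\end{equation}
By induction $|\beta_v|\le\alpha_v$, and $\hat\alpha_u\le1/t$. Hence $F_v\le\beta_v^2/\alpha_v\le\alpha_v\le1+D_v/t$.

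For $v$ off the cycles, $F_v$ depends only on the tree of descendants of $v$. Fix $J$. By (F2), the sum of $F_v/(2H)$ over those $v$ whose tree has at most $J$ vertices converges in probability to $\E[t\beta^2/(1+t\alpha);\,|T|\le J]$. The proportion of all other vertices, including those on cycles, converges to $\Pr(|T|>J)$. By the Cauchy--Schwarz inequality and $\E D_v^2\le2$, their expected contribution to \eqref{eq:elim}, divided by $2H$, is at most $C\Pr(|T|>J)^{1/2}+o(1)$. Letting $J\to\infty$, we obtain $K_H(t)/(2H)\to\kappa(t)$ in probability.

By \eqref{eq:crude}, $V_H(t)/H$ is bounded in $L^2$. With \eqref{eq:VK}, this gives $\kappa(t)<1$ and $\E V_H(t)/(2H)\to\kappa(t)/\{1-\kappa(t)\}$. Since $n=2H$, Theorem~\ref{th:red} completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:main}(ii)}

Write $\alpha,\beta,q,\hat\alpha,\hat\beta$ for the values at the root of $T$. All their moments are finite, by the bounds just given. For $\theta\ge0$ put $L(\theta)=\E e^{-\theta\alpha}$ and $\gamma(\theta)=1-\E(\hat\beta e^{-\theta\hat\alpha})$. By \eqref{eq:rec} and the compound Poisson formula,
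\[
\E e^{x\beta-\theta\alpha}=\exp\{x-\theta+\E e^{-x\hat\beta-\theta\hat\alpha}-1\}.
\]
The value and the first two derivatives at $x=0$ give
\begin{align}
L(\theta)&=\exp\{-\theta-\E(1-e^{-\theta\hat\alpha})\},\label{eq:L0}\\
\E(\beta e^{-\theta\alpha})&=L(\theta)\gamma(\theta),\label{eq:L1}\\
\E(\beta^2e^{-\theta\alpha})&=L(\theta)\{\gamma(\theta)^2+\E(\hat\beta^2e^{-\theta\hat\alpha})\}.\label{eq:L2}
\end{align}

We shall also use the following observation.
\begin{itemize}
\item[$(*)$] Let $\Delta''=p\Delta$ on $(0,\infty)$, with $p\ge0$ and $\Delta(0+)=0$. If $\Delta(u_0)>0$ for some $u_0$, then $\Delta(u)\ge c_0u$ for all large $u$.
\end{itemize}
Indeed, $\Delta$ is convex on the maximal interval around $u_0$ where it is positive, and it vanishes at the left end of that interval. So $\Delta'(u_0)>0$, and $\Delta$ stays convex and increasing after $u_0$.

\medskip\noindent\emph{Step 1: bounds valid for all $t$.}
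Taking expectations in \eqref{eq:rec} gives $\E\{\alpha(1-q)\}=1$. Since $1-q\le t\alpha$, we get $\E(1-q)^2\le t$, and so $\E(1-q)\le\sqrt t$. By \eqref{eq:L1},
\[
\{1+L(\theta)\}\gamma(\theta)-1=\E\big[\beta\big\{(1-q)e^{-\theta\alpha}-q(e^{-\theta\hat\alpha}-e^{-\theta\alpha})\big\}\big].
\]
Both terms in the braces on the right lie in $[0,1-q]$. For the second, note that it is at most $q\theta(\alpha-\hat\alpha)e^{-\theta\hat\alpha}=(1-q)\theta\hat\alpha e^{-\theta\hat\alpha}$. The right side is therefore at most $\E\{|\beta|(1-q)\}\le1$ in absolute value. At $\theta=0$ this gives $0\le\gamma(0)\le1$, and then \eqref{eq:L2} gives
\begin{equation}\label{eq:b2}
\E\{\beta^2(1-q)\}\le\E\{\beta^2(1-q^2)\}=\gamma(0)^2\le1 .
\end{equation}
The Cauchy--Schwarz inequality now improves the previous bound to
\begin{equation}\label{eq:gamma}
\big|\{1+L(\theta)\}\gamma(\theta)-1\big|\le t^{1/4}\qquad(\theta\ge0).
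\end{equation}

\medskip\noindent\emph{Step 2: scaling.}
Put $\varepsilon=t^{1/3}\le1/2$, $Z=\varepsilon^2\hat\alpha$ and $\theta=\varepsilon^2u$. Then
\[
\varepsilon Z=1-q<1,\qquad\theta\hat\alpha=uZ,\qquad\theta\alpha=\frac{uZ}{1-\varepsilon Z},\qquad\beta=\frac{\hat\beta}{1-\varepsilon Z}.
\]
Define
\[
\Psi_\varepsilon(u)=\varepsilon^{-1}\E(1-e^{-uZ}),\qquad\Gamma_\varepsilon(u)=\varepsilon\,\E(\hat\beta^2e^{-uZ}).
\]
Uniformly for $0\le z<1/\varepsilon$ and for $u$ in compact subsets of $(0,\infty)$,
\begin{align}
e^{-uz/(1-\varepsilon z)}&=e^{-uz}(1-\varepsilon uz^2)+O(\varepsilon^2\min\{z,1\}),\label{eq:T1}\\
(1-\varepsilon z)^{-2}e^{-uz/(1-\varepsilon z)}&=e^{-uz}(1+2\varepsilon z-\varepsilon uz^2)+O(\varepsilon^2).\label{eq:T2}
\end{align}
To see this, put $x=z/(1-\varepsilon z)$, so that $\partial x/\partial\varepsilon=x^2$. The left sides are $e^{-ux}$ and $(1+\varepsilon x)^2e^{-ux}$. Their second derivatives in $\varepsilon$ are polynomials in $x$ and $\varepsilon$ times $e^{-ux}$, hence bounded. For the first function this derivative is $(u^2x^4-2ux^3)e^{-ux}$, and $x\le2z$ when $z\le1$. Taylor's formula gives both expansions.

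\medskip\noindent\emph{Step 3: the limit of $\Psi_\varepsilon$.}
By \eqref{eq:L0} and $\alpha\ge\hat\alpha$,
\[
e^{-\varepsilon^2u-\varepsilon\Psi_\varepsilon}=L(\theta)\le1-\varepsilon\Psi_\varepsilon\le e^{-\varepsilon\Psi_\varepsilon-\varepsilon^2\Psi_\varepsilon^2/2}.
\]
Thus $0\le\Psi_\varepsilon(u)\le\sqrt{2u}$, and in particular $\E\min\{Z,1\}=O(\varepsilon)$. We now expand $L(\theta)$ in two ways, from \eqref{eq:L0} and from \eqref{eq:T1}:
\begin{equation}\label{eq:Lexp}
L(\theta)=1-\varepsilon\Psi_\varepsilon+\varepsilon^2(\tfrac12\Psi_\varepsilon^2-u)+O(\varepsilon^3)
=1-\varepsilon\Psi_\varepsilon+\varepsilon^2u\Psi_\varepsilon''+O(\varepsilon^3).
\end{equation}
Because $\E\min\{Z,1\}=O(\varepsilon)$, every derivative of $\Psi_\varepsilon$ is bounded on compact subsets of $(0,\infty)$, uniformly in $\varepsilon$. Any sequence $\varepsilon\to0$ therefore has a subsequence along which $\Psi_\varepsilon$ converges locally uniformly with all derivatives. By \eqref{eq:Lexp}, the limit satisfies \eqref{eq:ode}.

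The difference $\Delta$ of two solutions $\Psi_1,\Psi_2$ of \eqref{eq:ode} satisfies $\Delta''=(\Psi_1+\Psi_2)\Delta/(2u)$ and $|\Delta|\le\sqrt{2u}$. By $(*)$ applied to $\pm\Delta$, it is zero. So \eqref{eq:ode} has a unique solution $\Psi$, and $\Psi_\varepsilon\to\Psi$.

As a limit of the $\Psi_\varepsilon$, the function $\Psi$ has a completely monotone derivative. It is thus concave and nondecreasing. It is not identically zero, so it is positive. By \eqref{eq:ode}, $-1\le\Psi''\le0$, and hence $\mu=\Psi'(0+)$ is finite and positive.

\medskip\noindent\emph{Step 4: the limit of $\Gamma_\varepsilon$.}
By \eqref{eq:T2}, the left side of \eqref{eq:L2} equals
\[
\varepsilon^{-1}\Gamma_\varepsilon-2\Gamma_\varepsilon'-u\Gamma_\varepsilon''+O(\varepsilon\Gamma_\varepsilon(0)).
\]
By \eqref{eq:gamma} and \eqref{eq:Lexp}, the right side equals $\frac14+o(1)+\varepsilon^{-1}\Gamma_\varepsilon-\Psi_\varepsilon\Gamma_\varepsilon+O(\varepsilon\Gamma_\varepsilon(0))$. Hence
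\begin{equation}\label{eq:G}
(u\Gamma_\varepsilon)''=\Psi_\varepsilon\Gamma_\varepsilon-\tfrac14+o(1)+O(\varepsilon\Gamma_\varepsilon(0)).
\end{equation}
By \eqref{eq:b2}, $\varepsilon\E(\hat\beta^2Z)=\E\{\hat\beta^2(1-q)\}\le1$. So $|\Gamma_\varepsilon'|\le1$ on $[0,\infty)$, and the higher derivatives are uniformly bounded on compact subsets of $(0,\infty)$. At $u=1$, equation \eqref{eq:G} then gives
\[
\Psi_\varepsilon(1)\{\Gamma_\varepsilon(0)-1\}\le O(1)+O(\varepsilon\Gamma_\varepsilon(0)).
\]
Since $\Psi(1)>0$, it follows that $\Gamma_\varepsilon(0)=O(1)$.

Along subsequences, $\Gamma_\varepsilon$ therefore converges to a bounded function $\Gamma$, locally uniformly on $[0,\infty)$ and with all derivatives on $(0,\infty)$. By \eqref{eq:G}, $w=u\Gamma$ solves
\[
w''=\frac{\Psi}{u}\,w-\frac14 .
\]
This equation has the explicit solution $w_0=(u\Psi'+\Psi)/12$. Indeed, by \eqref{eq:ode},
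\[
12w_0'=\tfrac12\Psi^2-u+2\Psi',\qquad 12w_0''=\Psi\Psi'+\frac{\Psi^2}{u}-3 .
\]
The difference $\Delta=w-w_0$ satisfies $\Delta''=(\Psi/u)\Delta$ and $|\Delta|\le Cu$. If $\Delta$ were positive somewhere, $(*)$ would give $\Delta''\ge c_0\Psi(1)$ for large $u$, and $\Delta$ would grow quadratically. The same applies to $-\Delta$, so $\Delta=0$. Therefore $\Gamma_\varepsilon(0)\to\lim_{u\to0}w_0(u)/u=\mu/6$.

Using \eqref{eq:b2} once more,
\[
\kappa(t)=t\,\E\hat\beta^2+t\,\E\{\beta^2q(1-q)\}=t^{2/3}\,\Gamma_\varepsilon(0)+O(t)\sim\frac\mu6\,t^{2/3}.
\]
This proves that $\rho(\sigma)\sim\frac23\mu\,\sigma^{4/3}$.

\medskip\noindent\emph{Step 5: the constant.}
We know that $\Psi\in C^1[0,\infty)$. If $\Psi\in C^p[0,\infty)$, then $\Psi(u)/u=\int_0^1\Psi'(xu)\,dx$ is of class $C^{p-1}$, and \eqref{eq:ode} gives $\Psi\in C^{p+1}[0,\infty)$. So $\Psi$ is smooth at $0$. Matching coefficients in \eqref{eq:ode},
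\[
\Psi(u)=\mu u-\frac{u^2}2+\frac{\mu^2u^3}{12}-\frac{\mu u^4}{24}+\frac{(2\mu^3+3)u^5}{480}-\frac{\mu^2u^6}{360}+O(u^7).
\]
By Bernstein's theorem, $\Psi'$ is the Laplace transform of a positive measure. Its first moments are
\[
(\tau_0,\dots,\tau_5)=\Big(\mu,\ 1,\ \frac{\mu^2}2,\ \mu,\ \frac{2\mu^3+3}4,\ 2\mu^2\Big).
\]
The measure lives on $[0,\infty)$, so both of the following Hankel determinants are nonnegative:
\[
\det(\tau_{i+j})_{i,j=0}^2=\frac{(\mu^3-3)(\mu^3+2)}8,\qquad
\det(\tau_{i+j+1})_{i,j=0}^2=\frac{7-4(\mu^3-2)^2}{16}.
\]
Hence $3\le\mu^3\le2+\sqrt7/2$, and $0.96<\frac23\mu<1$. \qed

\subsection*{Proof of Theorem \ref{th:zero}}

For a set of $i$ rows and $j$ columns, write $k=i+j$, $k'=2H-k$ and $d=i-j$. The kernel of $X^T$ has an orthogonal basis with one vector for each component of $G$, equal to $1$ on its rows, $-1$ on its columns and $0$ elsewhere. Projecting $\one$ on this kernel,
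\begin{equation}\label{eq:K0}
K_H(0)=\sum_{\text{components}}\frac{d^2}{k}.
\end{equation}
We evaluate the mean by direct enumeration; see \citet{HJ} for the component structure of bipartite mappings.

The whole graph has $d=0$, and every other nonempty union of components has $1\le i,j\le H-1$. The expected number of such unions with $i$ rows and $j$ columns is
\begin{align*}
P_{ij}&=\binom Hi\binom Hj\frac{j^i\,i^j\,(H-j)^{H-i}(H-i)^{H-j}}{H^{2H}}\\
&=\frac{\vartheta_{ij}\,H}{2\pi\sqrt{ij(H-i)(H-j)}}\Big(\frac ji\Big)^{d}\Big(\frac{H-i}{H-j}\Big)^{d}.
\end{align*}
By Stirling's formula, $\vartheta_{ij}$ is bounded, and it tends to one when $i$, $j$, $H-i$ and $H-j$ all tend to infinity. Since $d\log(i/j)\ge2d^2/k$, the product of the last two factors is at most $\exp(-2d^2/k-2d^2/k')$.

On such a union, $\varphi$ is a uniform bipartite mapping. Let $p_{ij}$ be the probability that it is connected. There are $(i)_\ell(j)_\ell/\ell$ directed cycles of length $2\ell$, where $(i)_\ell$ is the falling factorial. By the matrix-tree theorem, there are $j^{i-\ell}i^{j-\ell}\,\ell(k-\ell)/(ij)$ spanning forests rooted at the vertices of a given one. Thus
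\[
p_{ij}=\sum_{\ell\ge1}\frac{(i)_\ell(j)_\ell}{(ij)^\ell}\,\frac{k-\ell}{ij}.
\]
Put $\nu=ij/k\ge1/2$. The first fraction is at most $\exp\{-\ell(\ell-1)/(2\nu)\}$, and it is asymptotic to this bound when $\nu\to\infty$ and $\ell=O(\sqrt\nu)$. So $p_{ij}\le C\nu^{-1/2}$, and $p_{ij}\sim\sqrt{\pi/(2\nu)}$ as $\nu\to\infty$.

Treating $|d|\le k/2$ and $|d|>k/2$ separately, we see that $1/(ij)\le Ck^{-2}e^{d^2/k}$. The same holds for $H-i$ and $H-j$, with $k'$ in place of $k$. Therefore
\begin{equation}\label{eq:dom}
P_{ij}\,p_{ij}\le\frac{CH}{k^{3/2}k'}\exp\Big(-\frac{d^2}k-\frac{d^2}{k'}\Big).
\end{equation}
Let $A_k=\sum_{i+j=k}P_{ij}p_{ij}\,d^2/k$, so that $\E K_H(0)=\sum_kA_k$. By \eqref{eq:dom}, $A_k\le C/k$ for all $k$. If $k\to\infty$, $k/H\to0$ and $d=O(\sqrt k)$, the estimates above give
\[
P_{ij}\,p_{ij}\sim\sqrt{2/\pi}\;k^{-3/2}e^{-2d^2/k}.
\]
Since $d$ has the parity of $k$, dominated convergence yields in this range
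\[
kA_k\to\frac12\sqrt{\frac2\pi}\int_{-\infty}^{\infty}x^2e^{-2x^2}\,dx=\frac18 .
\]
The sizes $k<\log H$ and $k>H/\log H$ contribute $O(\log\log H)$. Hence $\E K_H(0)\sim\frac18\log H$.

Fix $\delta\in(0,1)$. By \eqref{eq:K0}, $K_H(0)\le\sum|d|$, and the values of $d$ add up to zero. So if $K_H(0)>\delta H$, the union of the components with $d>0$ has an excess of more than $\delta H/2$ rows. By the bound on $P_{ij}$, this has probability at most $CH^3e^{-\delta^2H/4}$. Since $\delta$ is arbitrary, \eqref{eq:crude} and \eqref{eq:VK} give $\E V_H(0)\sim\frac18\log H$. By Theorem~\ref{th:red},
\[
R_H(0)\sim\frac{\log H}{8H^2}\sim\frac{\log n}{2n^2}.
\]

Finally, if $X\omega=\one$ is solvable, then \eqref{eq:K0} forces $d=0$ for the component of the first row. By \eqref{eq:dom}, the probability of this is
\[
p_{HH}+\sum_{i<H}\frac iH\,P_{ii}\,p_{ii}\le\frac C{\sqrt H}+\sum_{i<H}\frac{C}{\sqrt i\,(H-i)},
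\]
which tends to zero. \qed

\subsection*{Proof of Theorem \ref{th:two}}

\emph{Upper bound.} Let $m_v$ be the sample size of stratum $v$, and put $p_v=m_v/m$. Let $U$ be the $2H\times2H$ matrix in which $U_{vu}$ is the fraction of the draws from $u$ that fall in stratum $v$ of the other frame. Its columns sum to one. Put
\[
\xi=\one-(I+U)p,\qquad z=p+\sum_{j=0}^{J-1}(-U)^j\xi ,
\]
so that $\xi_v=(m-m_v-D_v)/m$ and $\one^T\xi=0$. Define $\omega$ by dividing $z_u$ equally among the draws from $u$. Then $\sum_c\omega_c=\one^Tz=H$ and $X\omega=(I+U)z$, whence $r=(-U)^J\xi$.

By (F1) and (F2), the limiting second moments of the variables $(U^j\xi)_v$ can be computed on the Galton--Watson tree. There they are martingale differences with respect to the generations, so they are centred and uncorrelated. Let $s_j^A$ and $s_j^B$ be their variances at a row and at a column. At a row, $(U^{j+1}\xi)_v$ is $1/m_B$ times the sum of $(U^j\xi)_u$ over a Poisson$(m_B)$ number of children, and similarly at a column. Thus
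\[
s_0^A=\frac{m_B}{m^2},\qquad s_0^B=\frac{m_A}{m^2},\qquad s_{j+1}^A=\frac{s_j^B}{m_B},\qquad s_{j+1}^B=\frac{s_j^A}{m_A}.
\]
Every two steps divide the variance by $m_Am_B>1$. Hence
\[
\sum_{j\ge0}s_j^A=\frac{m_A(m_B^2+m_A)}{m^2(m_Am_B-1)},
\]
and symmetrically for $B$.

By (F1) and (F3), cells drawn more than once change $\E\|\omega\|^2$ only by $o(H)$, so $\E\|\omega\|^2=\sum_u\E z_u^2/m_u+o(H)$. It follows that
\[
\limsup_{H\to\infty}\frac{\E\|\omega\|^2}H\le\frac1{m_A}\Big(\frac{m_A^2}{m^2}+\sum_js_j^A\Big)+\frac1{m_B}\Big(\frac{m_B^2}{m^2}+\sum_js_j^B\Big)=\frac{C_{AB}}m .
\]
Also $\E\|r\|^2/H\to s_J^A+s_J^B$, which tends to zero as $J\to\infty$. Therefore $\limsup m\,\E V_H(t)/H\le C_{AB}\,t$, and Theorem~\ref{th:red} applies.

\medskip\noindent\emph{Lower bound.} If $\sum_c\omega_c=H$, write $\omega_c=H/|E|+\delta_c$, so that $\|\omega\|^2\ge H/m+\|\delta\|^2$. Every edge has two ends, so
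\[
\|r\|^2+t\|\delta\|^2=\sum_v\Big(r_v^2+\frac t2\sum_{c\ni v}\delta_c^2\Big)\ge\sum_v\frac{\{1-\deg(v)H/|E|\}^2}{1+2\deg(v)/t}.
\]
The last step is the Cauchy--Schwarz inequality applied to $r_v+\sum_{c\ni v}\delta_c=1-\deg(v)H/|E|$. By (F2) and (F3), $|E|/H\to m$ in probability, and a positive limiting proportion of the vertices have degree $m+1$. Hence $\E V_H(t)\ge tH/m+c_0H$ for large $H$, and Theorem~\ref{th:red} gives the strict inequality. \qed

\subsection*{Proof of Theorem \ref{th:pos}}

(i) Take $y_k=g_i'+h_j'$, where the $g_i'$ and $h_j'$ are independent uniform signs. All these populations lie in $\F_0$. With $\omega_c=H\sum_{k\in c}w_k\ge0$, the risk averaged over the signs is $\E\|r\|^2/H^2$.

Let $\Lambda_v$ be the number of strata $u$ with $\varphi(u)=v$ and $D_u=0$. Each such $u$ has a single edge, which joins it to $v$. The other edges at $v$ have nonnegative weight, so
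\[
\sum_ur_u-r_v\ge\Lambda_v-1,\qquad\text{and hence}\qquad r_v^2+\sum_ur_u^2\ge\frac{(\Lambda_v-1)_+^2}{\Lambda_v+1}.
\]
For different $v$ with $\Lambda_v\ge2$, these sets of vertices are disjoint. By (F2), $\Lambda_v$ converges in law to $\Lambda$. Summing over the $2H$ vertices and using Fatou's lemma gives the bound. The terms $\Lambda=2,3,4$ alone contribute more than $0.089$.

(ii) The two draws from a stratum fall in the same cell with probability at most $1/H$. Whenever they do, add an edge for another cell of that stratum, chosen uniformly. This adds at most two edges on average and produces the graph in Walkup's theorem. So if a maximum matching of $G$ has $(1-\delta)H$ edges, then $\E\delta\to0$.

Let $\bar\omega$ be the average of the indicator vectors of all maximum matchings of $G$, and put $\omega=\bar\omega+\delta\omega^0$. These weights are nonnegative and satisfy the conditions of Lemma~\ref{lem:sym}. Moreover,
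\[
\|\omega\|^2\le(1+\delta)H,\qquad\|r\|\le\sqrt{2\delta H}+\delta\|X\omega^0\| .
\]
By \eqref{eq:crude} and the Cauchy--Schwarz inequality, $\E\|r\|^2=o(H)$. Since $n=4H$, Lemma~\ref{lem:sym} gives the result. \qed

\end{document}
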